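# A POLYNOMIAL ALGORITHM FOR THE MINIMUM NUMBER OF NON-DISJOINT RINGS OF FIXED CAPACITY, WITH KNOWN ASSIGNMENTS AND UNLIMITED FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Non-Disjoint $m$-Ring-Star Problem (NDRSP) takes the number $m$ of rings as an input. We ask how many rings are needed. Suppose that every client has one admissible node and a positive integer demand, and that cables have enough fibers. We prove that, for every fixed ring capacity $Q$, the minimum number of rings can then be computed in polynomial time on every undirected network. In contrast, for every fixed $Q\ge3$, the problem becomes NP-hard with two admissible nodes per client, with one fiber per cable, or with routing costs. The algorithm combines an exchange property of rings with a compression of partial solutions. Its exponent depends on $Q$ and is very large.

**Keywords.** Non-disjoint $m$-ring-star problem, cycles through given nodes, bounded partition, unbreakable decomposition, polynomial algorithm.

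**Mathematics Subject Classification.** 05C38, 05C85, 68Q25, 90B10, 90C27.

## 1. Introduction

In an SDH network, clients are connected to a depot by optical rings. A ring must be an elementary cycle of the physical network in order to survive a failure, but different rings may use the same cable. Fouilhoux and Questel [10] modeled the design of such networks as follows. We are given a simple undirected graph $G=(V,E)$, a depot $0\in V$ and a set $U$ of clients. Client $i$ has a demand $d_i$ and a set $J_i\subseteq V\setminus\{0\}$ of admissible nodes. A *ring* is an elementary cycle through $0$. It can serve clients of total demand at most $Q$, provided it visits an admissible node of each. The NDRSP asks for $m$ rings that serve all clients, use each edge $e$ at most $\gamma_e$ times, and have minimum routing and assignment cost.

In [10], $m$ is assumed to be large enough. For the Capacitated Vehicle Routing Problem, checking such an assumption is a bin packing problem, which is polynomial for integer demands and fixed $Q$. For the NDRSP, the clients of a ring must also lie on a common elementary cycle with the depot. Even for unit demands and $Q=3$, we must therefore partition the clients into triples from a family defined by the network. Such partition problems are usually NP-hard. We show that this one is polynomial for every fixed $Q$ and positive integer demands, provided that $|J_i|=1$ for all $i$ and fibers are not limited.

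We know of no earlier work on this question in general graphs. The disjoint ring-star problem is studied in [2], and [10] notes that NDRSP feasibility is NP-complete in general. For a single cycle, Dirac [6] proved that any $k\ge2$ nodes of a $k$-connected graph lie on a cycle. In any graph, a cycle through a fixed number of given nodes can be found in polynomial time [19] (see also [3]).

The closest results concern partitions of ordered sets into chains of bounded size. Suppose that demands are unit and that the depot is attached to the terminals of a two-terminal series-parallel network. Our problem is then bounded coloring of a cograph, which is polynomial for fixed $Q$ [4]. Its analogue for paths in acyclic digraphs is NP-hard for every fixed $Q\ge6$, even for two-dimensional orders [14]. Our result needs no restriction on the undirected network. The principle that scattered conflicts do not obstruct a partition into small sets is familiar from decompositions of graphs into matchings [1].

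Section 2 states the main theorem and shows why its assumptions are needed. Section 3 explains how partial solutions are stored. In Section 4 we prove an exchange property of rings, which Section 5 uses to restrict the solutions that must be examined. The algorithm is given in Section 6.

We close with some notation. For $L\subseteq V$, let $N(L)$ be the set of nodes outside $L$ with a neighbor in $L$. The *boundary* $\partial L$ is the set of nodes of $L$ with a neighbor outside $L$. A node set $O$ that meets a ring cuts it into *segments*, whose ends are in $O$ and whose inner nodes are not. If $O$ meets the ring only once, there is a single, closed, segment. The capacity $Q$ is fixed and $q=Q+1$. *Bounded* means bounded by a function of $Q$, and exponents of polynomials may depend on $Q$. We put $n=|V|+|U|$.

## 2. The ring number problem

We consider the following problem.

**RNP($Q$):** Given $G$, the depot $0$, and clients $i\in U$, each with one admissible node and a demand $d_i\in\{1,\dots,Q\}$, serve all clients with as few rings as possible, or report that this is impossible. Rings may share nodes and edges freely.

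This covers the double adduction of [10], and simple adduction to a prescribed node. We say that a client *lies* at its admissible node. Several clients may lie at the same node.

**Theorem 2.1.** *For every fixed $Q$, RNP($Q$) can be solved in deterministic polynomial time. In particular, NDRSP feasibility is polynomial for fixed $Q$ when demands are positive integers, $|J_i|=1$ for all $i$, and $\gamma_e\ge m$ for all $e$.*

If $Q$ is part of the input, the problem contains the Hamiltonian cycle problem. The other restrictions are needed as well.

**Theorem 2.2.** *Fix $Q\ge3$. With unit demands, the following problems are NP-hard:*

*(i) NDRSP feasibility with $|J_i|=2$ and $\gamma_e\ge m$;*

*(ii) NDRSP feasibility with $|J_i|=1$ and $\gamma_e=1$;*

*(iii) the NDRSP with $|J_i|=1$, $\gamma_e\ge m$ and unit routing costs.*

*Proof.* (i) We reduce from vertex cover in a graph $H$ of maximum degree three [11]. For each node $v$ of $H$, create a triangle $0,v,v'$. Each edge $uv$ of $H$ becomes a client with admissible nodes $u$ and $v$. The only rings are the triangles, so $m$ rings suffice exactly when $H$ has a vertex cover of size at most $m$.

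(ii) It is NP-complete to decide whether an undirected graph $H$ has $r_1+r_2$ edge-disjoint paths, $r_j$ of which join $s_j$ to $t_j$ [8]. Join a new depot to each of $s_j,t_j$ by $r_j$ new paths with $Q$ inner nodes. On each new path to $s_1,t_1,s_2,t_2$, make respectively $0,Q,1,Q-1$ of the inner nodes clients. Put $m=r_1+r_2$, so that there are $mQ$ clients. In a feasible solution, every ring uses two new paths and serves all their clients, who must number exactly $Q$. As $Q\ge3$, these two paths lead to $s_1,t_1$ or to $s_2,t_2$. Feasible solutions therefore correspond to the required path systems.

(iii) Let $H$ have $mQ$ nodes, make them all clients, and join them all to a new depot. The cost $m(Q+1)$ is attained exactly when $H$ can be partitioned into paths on $Q$ nodes. Deciding this is NP-complete [15]. □

The remaining sections prove Theorem 2.1. A set $X\subseteq U$ is *feasible* if it is empty or can be served by one ring. Feasible sets have at most $Q$ clients, so by [19] they can be listed, with their rings, in polynomial time. We fix $m\le|U|$. A *solution* is a partition of $U$ into $m$ feasible sets, some of which may be empty. It suffices to find a solution whenever one exists.

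## 3. Solution encoding

Our algorithm keeps a short list of representative partial solutions, an idea that goes back to Monien [17]. Here a partial solution consists of $m$ partial client sets, which must later be matched with their $m$ completions.

### 3.1. Representatives for perfect matchings

Let $H$ be a bipartite graph with sides $\mathcal X$ and $\mathcal Y$. A *ladder* of length $\ell$ is a sequence of edges $x_1y_1,\dots,x_\ell y_\ell$ such that $x_iy_j$ is not an edge whenever $i<j$. Up to reversing the order, this is a semi-ladder of the bipartite complement in the sense of [9] (see also [12]). Two $m$-element multisets, $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$, *match* if their elements can be paired along edges of $H$.

**Lemma 3.1.** *Fix $h$, and suppose that $H$ has no ladder longer than $h$. From a list $\mathcal F$ of $m$-element multisets on $\mathcal X$, one can extract in polynomial time a sublist of size $(m+|\mathcal X|+|\mathcal Y|)^{O_h(1)}$ such that every $\nu$ matching a member of $\mathcal F$ also matches a member of the sublist.*

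*Proof.* A *hole* is an inclusion-wise maximal pair $\alpha=(P_\alpha,R_\alpha)$ with $P_\alpha\subseteq\mathcal X$, $R_\alpha\subseteq\mathcal Y$ and no edge between the two sets. By König's theorem, $\mu$ and $\nu$ match if and only if every hole $\eta$ satisfies
$$\mu(P_\eta)+\nu(R_\eta)\le m. \tag{3.1}$$
The sets $P_\alpha$ are closed under intersection, and so are the sets $R_\alpha$. We order holes by inclusion of the former, which is reverse inclusion of the latter.

Given a chain $\alpha_0<\dots<\alpha_\ell$, choose $x_i\in P_{\alpha_i}\setminus P_{\alpha_{i-1}}$ and a neighbor $y_i\in R_{\alpha_{i-1}}$ of $x_i$. These edges form a ladder, so $\ell\le h$. Hence every $P_\alpha$ is the least such set containing some at most $h$ elements, and all holes can be listed in polynomial time.

A shattered set of size $\ell$ also yields a chain of length $\ell$. Both set systems thus have VC-dimension at most $h$. By the $\varepsilon$-net theorem [13], there is a number $h'$, depending only on $h$, with the following property. For any restriction of either system and any nonnegative integer weights, some set of at most $h'$ elements meets every member that has more than half of the total weight.

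Let $\alpha\le\beta$. For $x\in P_\beta\setminus P_\alpha$, let $\alpha_x$ be the least hole whose first set contains $P_\alpha\cup\{x\}$. For $y\in R_\alpha\setminus R_\beta$, let $\beta_y$ be the greatest hole whose second set contains $R_\beta\cup\{y\}$. A *certificate* for the interval $[\alpha,\beta]$ consists of:

- two integers $a,b\in\{0,\dots,m\}$;
- sets $I\subseteq P_\beta\setminus P_\alpha$ and $I'\subseteq R_\alpha\setminus R_\beta$, each of size at most $h'$;
- certificates for the intervals $[\alpha_x,\beta]$, $x\in I$, and $[\alpha,\beta_y]$, $y\in I'$.

The recursion has depth at most $h$, so there are polynomially many certificates.

We say that $\mu$ *agrees* with the certificate if $a=\mu(P_\alpha)$, $b=\mu(P_\beta)$, and $I$ meets $P_\eta$ for every $\eta\in[\alpha,\beta]$ with $2\mu(P_\eta)>a+b$. We say that $\nu$ *agrees* if $\nu(R_\alpha)\le m-a$, $\nu(R_\beta)\le m-b$, and $I'$ meets $R_\eta$ for every $\eta\in[\alpha,\beta]$ with $2\nu(R_\eta)>\nu(R_\alpha)+\nu(R_\beta)$. In both cases, agreement with the subcertificates is also required.

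If $\mu$ and $\nu$ match, the net theorem provides a certificate with which both agree. Conversely, suppose that both agree with a certificate, and let $\eta\in[\alpha,\beta]$. If $I$ meets $P_\eta$ or $I'$ meets $R_\eta$, then $\eta$ lies in one of the subintervals and (3.1) holds by induction. Otherwise
$$2\mu(P_\eta)+2\nu(R_\eta)\le a+b+\nu(R_\alpha)+\nu(R_\beta)\le2m.$$

It therefore suffices to keep, for each certificate for the interval of all holes, one member of $\mathcal F$ that agrees with it, if there is one. □

### 3.2. Tables

Let $A\subseteq U$. An *$A$-variant* of a solution $(X_1,\dots,X_m)$ is a solution $(X'_1,\dots,X'_m)$ with
$$X'_t\setminus A=X_t\setminus A\quad\text{and}\quad|X'_t|=|X_t|\qquad\text{for all }t.$$
A *table* for $A$ is a list of unordered partitions of $A$ into $m$ possibly empty sets, such that every solution has an $A$-variant whose restriction to $A$ is listed. Entries containing a set of more than $Q$ clients are always discarded.

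Let $A_1,\dots,A_p$ be a partition of $A$, and put $A_{\le j}=A_1\cup\dots\cup A_j$. A family $\mathcal G$ of feasible sets is *$h$-admissible* if:

- whether a feasible set belongs to $\mathcal G$ depends only on which of the sets $A_j$ it meets;
- for each $j$, there is no ladder longer than $h$ in the graph that joins $X\subseteq A_{\le j}$ to $Y\subseteq U\setminus A_{\le j}$ when $X\cup Y\in\mathcal G$.

A *$\mathcal G$-solution* is a solution whose sets all belong to $\mathcal G$.

**Lemma 3.2.** *Fix $h$. Given tables for $A_1,\dots,A_p$ and an $h$-admissible family $\mathcal G$, one can compute in polynomial time a list such that every $\mathcal G$-solution has an $A$-variant whose restriction to $A$ is listed. The list has size $n^{O_{Q,h}(1)}$, whatever the sizes of the given tables.*

*Proof.* We build such a list for $A_{\le j}$ by induction on $j$, requiring in addition that the variant be a $\mathcal G$-solution. The case $j=0$ is trivial.

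Consider a $\mathcal G$-solution. Pass to an $A_{j+1}$-variant whose restriction $(P_1,\dots,P_m)$ is in the table for $A_{j+1}$. Sizes are preserved, so this is still a $\mathcal G$-solution. Then pass to an $A_{\le j}$-variant given by the induction hypothesis. The algorithm tries every entry $(P_1,\dots,P_m)$, so we regard this entry as fixed.

Let $\mathcal G'$ consist of the members of $\mathcal G$ whose intersection with $A_{j+1}$ is empty or is one of the sets $P_s$. Our solution is a $\mathcal G'$-solution. Put $A^s=A_{\le j}\cup P_1\cup\dots\cup P_s$. For $s=1,\dots,m$, we extend each entry of the current list by adding $P_s$ to one of its $m$ sets, in all possible ways. We then shorten the list by Lemma 3.1, applied to the following graph. It joins $X\subseteq A^s$ to a pair $(Y,\ell)$, where $Y\subseteq U\setminus A^s$ and $|X|,|Y|,\ell\le Q$, when $|X|=\ell$ and $X\cup Y\in\mathcal G'$.

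In every edge of this graph, $X$ or $Y$ avoids $A_{j+1}$. The edges of a ladder that have the same alternative and the same $\ell$ form a ladder for $\mathcal G$, at $A_{\le j}$ or at $A_{\le j+1}$. Ladders thus have length at most $2(Q+1)h$.

After each extension, the restriction of our solution to $A^s$ is listed. After shortening, Lemma 3.1 gives an $A^s$-variant that is a $\mathcal G'$-solution and has a listed restriction. Finally we unite the lists obtained for all entries $(P_1,\dots,P_m)$ and shorten once more, with $\mathcal G$ in place of $\mathcal G'$. □

A node set $O$ *isolates* $A\subseteq U$ if no component of $G-O$ contains both a client of $A$ and a client of $U\setminus A$.

**Lemma 3.3.** *Suppose that a bounded set $O$ isolates $A$. Then the sets $Y\subseteq U\setminus A$ fall into a bounded number of types such that, for $X\subseteq A$, the feasibility of $X\cup Y$ depends only on $X$ and the type of $Y$.*

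*Proof.* Add the depot to $O$. Let $G'$ be obtained from $G$ by deleting the components of $G-O$ that contain a client of $A$. Consider the subgraphs of $G'$ that are subdivisions of multigraphs on $O$ of maximum degree at most two. Call that multigraph the *shape* of the subgraph. The type of $Y$ records $\min(d(Y),Q+1)$, the nodes of $O$ at which clients of $Y$ lie, and the shapes of those subgraphs that contain all other clients of $Y$.

If a ring serves $X\cup Y$, its part in $G'$ is such a subgraph. If $Y'$ has the same type, we can replace this part by a subgraph of the same shape for $Y'$. The result is a ring serving $X\cup Y'$. □

**Corollary 3.4.** *If one bounded set isolates each of $A_1,\dots,A_p$, then a table for $A$ can be computed from tables for the $A_j$, with the time and size bounds of Lemma 3.2.*

*Proof.* The set also isolates each $A_{\le j}$. The sets $Y$ of a ladder have distinct types, so the family of all feasible sets is $h$-admissible for a bounded $h$. □

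## 4. Structural study

We now treat the parts of the network that have no useful small separator. We need two published results.

A *separation* of a graph is a pair $(G_1,G_2)$ of edge-disjoint subgraphs whose union is the graph. Its *order* is $|V(G_1)\cap V(G_2)|$. A node set $W$ is *$k$-unbreakable* if every separation of order at most $k$ has a side containing at most $k$ nodes of $W$.

**Theorem 4.1** (Cygan *et al.* [5], Thm. 1.2). *For fixed $k$, one can compute in polynomial time a tree decomposition of $G$ in which adjacent bags share at most $k$ nodes and every bag is $k$-unbreakable in $G$.*

A *tangle* of order $\theta$ is a set of separations of order less than $\theta$ that contains one orientation of each such separation. It is required that no three first sides cover the graph and that no first side contains all nodes.

**Theorem 4.2** (Marx, Seymour and Wollan [16], 1.2). *For every $c$ there is $\theta$ with the following property. Let $\mathcal T$ be a tangle of order at least $\theta$, and let $Z$ be a set of $t$ nodes, $1\le t\le c$. Suppose that no member of $\mathcal T$ of order less than $t$ has $Z$ in its first side. Then the graph has a $c\times c$ grid minor in which the first $t$ branch sets of the first column each contain a node of $Z$.*

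We fix $c=16q^3$, a corresponding $\theta\ge c$, and $k=\theta+c$. Throughout Sections 4 and 5:

- $W$ is a $k$-unbreakable set with $|W|>4k$;
- every component of $G-W$ has at most $k$ neighbors;
- $B$ is a set of at most $4k+1$ nodes.

### 4.1. Basic properties

A set $L\subseteq V$ is *small* if $|\partial L|\le k$ and $|L\cap W|\le k$. By unbreakability, it is enough to check $|\partial L|\le k$ and $|L\cap W|\le2k$.

The *rank* $\rho(X)$ of a node set $X$ is the minimum of $|\partial L|$ over small sets $L\supseteq X$. This is the tangle rank of Robertson and Seymour [18]. A minimizer is a *hull* of $X$, and a set that is its own hull is *tight*. Every hull is tight. We only need ranks up to $c$, and $\rho(X)\le|X|$ when $|X|\le c$.

The function $|\partial L|$ is submodular. If $L,L'$ are hulls of $X,X'$, their union and intersection are small, so
$$\rho(X)+\rho(X')\ge|\partial(L\cup L')|+|\partial(L\cap L')|\ge\rho(X\cup X')+\rho(X\cap X'). \tag{4.1}$$
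If $X\subseteq X'$, equality holds and $L\cup L'$ is a hull of $X'$. Hence $X$ has a largest hull $\overline X$, and $\overline X\subseteq\overline{X'}$. Adding a node $v$ to $X$ leaves the rank unchanged if $v\in\overline X$, and raises it by one otherwise. We write $\rho(X\mid K)=\rho(X\cup K)-\rho(K)$. By (4.1), this quantity does not increase when $K$ grows.

**Lemma 4.3.** *Let $L$ be tight with $|\partial L|\le c$. Let $F\subseteq G[L]$ be a nonempty union of disjoint paths, each with at least one edge and with both ends in $\partial L$. Then some cycle of $G$ contains $F$.*

*Proof.* Let $G'$ be obtained from $G$ by deleting $L\setminus\partial L$ and the edges of $G[L]$. Let $\mathcal T$ consist of the separations $(G_1,G_2)$ of $G'$ of order less than $\theta$ with $|V(G_1)\cap W|\le k$.

Adding $G[L]$ to one side turns a separation of $G'$ of order less than $\theta$ into a separation of $G$ of order at most $k$. So one of its orientations is in $\mathcal T$. As $G'$ contains more than $3k$ nodes of $W$, $\mathcal T$ is a tangle. If $(G_1,G_2)\in\mathcal T$ and $\partial L\subseteq V(G_1)$, then $L\cup V(G_1)$ is small and its boundary lies in $V(G_1)\cap V(G_2)$. Since $L$ is tight, the order is at least $|\partial L|$. Theorem 4.2 thus applies in $G'$ to $Z=\partial L$.

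Each end of $F$ now has its own row of the grid. At step $j=1,2,\dots$, choose two remaining ends that are consecutive in the order of the rows and belong to different current paths. Connect them along their rows and column $j+1$. When a single path remains, connect its two ends in the same way. These grid paths are disjoint and meet the first column only at their ends. They lift to disjoint paths of $G'$ with no inner node in $\partial L$, which complete $F$ to a cycle. □

### 4.2. Classes

Clients that sit behind a single exit node may have to share a ring. We now partition $V$ into classes that keep such clients together.

• *Hubs and bundles*

Two nodes of $W$ are *linked* if they are joined by a path with no inner node in $W$. A *hub* is a node of $W$ linked to more than $k^2+k$ others. Let $\Omega$ be the set of hubs.

Let $\Delta$ be a component of $G-\Omega$ with more than $2k$ nodes of $W$. The *shadow* of $u\in\Delta$ consists of $u$, called its *root*, and the components of $\Delta-u$ that have at most $k$ nodes of $W$. Shadows are connected.

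Suppose that $v$ lies in such a component $P$. Then $\Delta-P$ is connected and has more than $k$ nodes of $W$, so the shadow of $v$ is contained in $P$. Suppose instead that neither of $u,v$ lies in the shadow of the other. Then the shadow of $v$ lies in the component of $\Delta-u$ containing $v$, and the two shadows are disjoint. Hence the maximal shadows partition $\Delta$, and each has a unique root.

The *bundles* are the maximal shadows, the components of $G-\Omega$ with at most $2k$ nodes of $W$, and the single hubs. They partition $V$. Let $W^+$ consist of $W$, $B$, and the roots of the maximal shadows that meet $W$.

• *Classes and their surroundings*

An edge leaving a bundle that meets $W$ has an end that is a hub or the root of the bundle. So each component of $G-W^+$ lies inside such a bundle or avoids them all. The *classes* are the bundles that meet $W$, the remaining components of $G-W^+$, and the remaining single nodes of $B$.

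Let $\Lambda_j(v)$ be the set of nodes $w\in W^+$ reached from $v$ by a path that has at most $j$ nodes of $W$ and no hub other than possibly $w$. Let $\Lambda(v)$ be the union of the sets $\Lambda_k(v')$ over all $v'$ in the class of $v$. We use the same notation for clients, and we write $\Lambda(X)=\bigcup_{x\in X}\Lambda(x)$. All these objects are computable in polynomial time.

**Lemma 4.4.** *The following properties hold.*

*(a) If $L$ is small, then $L\setminus\partial L$ contains no hub.*

*(b) Every component of $G-W^+$ lies in one class. It has at most $2k+|B\cap D'|$ neighbors, where $D'$ is the component of $G-W$ containing it.*

*(c) The sets $\Lambda(v)$ are bounded, and so is $\Lambda(L)\supseteq L\cap W^+$ for every small $L$.*

*(d) For each class $\Gamma$, boundedly many nodes of $W^+$ lie in $\Gamma$ or have a neighbor in $\Gamma\setminus W^+$.*

*(e) Let $P$ be a connected set without hubs, with $|P\cap W|\le k$ and $|N(P)\setminus\Omega|\le1$. If $P\cup(N(P)\setminus\Omega)$ avoids $B$, then it lies in one class.*

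*Proof.* (a) Let $w\in W\cap(L\setminus\partial L)$. A node linked to $w$ lies in $L$ or is adjacent to a component of $G-W$ that meets $\partial L$. There are at most $k+k^2$ such nodes.

(b) The first statement holds by construction. Every root in $W^+\cap D'$ has its own connected bundle, which meets $W$ and hence meets $N(D')$. There are thus at most $k$ such roots. All other neighbors lie in $N(D')$ or in $B\cap D'$.

(c) Follow a path from $v$ as in the definition of $\Lambda_j(v)$. There are at most $k$ choices for its first node in $W$, and at most $k^2+k$ for each later one. This bounds $|\Lambda_j(v)\cap W|$ in terms of $j$ and $k$. Each root in $\Lambda_j(v)\setminus(W\cup B)$ leads, inside its own bundle, to a node of $\Lambda_{j+1}(v)\cap W$. So $|\Lambda_j(v)|$ is also bounded in terms of $j$ and $k$.

Two distinct nodes of a class are joined by a path without hubs and with at most $2k+1$ nodes of $W$. Hence $\Lambda(v)\subseteq\Lambda_{3k+1}(v)$.

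Now let $L$ be small. A bundle that meets both $W$ and $L$ meets $\partial L$ or $L\cap W$. Thus $|L\cap W^+|\le3k+|B|$. Finally,
$$\Lambda(L)\subseteq(L\cap W^+)\cup\bigcup_{v\in\partial L}\Lambda_{3k+1}(v).$$

(d) These nodes belong to $\Lambda(v)$ for $v\in\Gamma$.

(e) Either $P$ is a component of $G-\Omega$, or it is a component of $\Delta-u$, where $u$ is its non-hub neighbor and $\Delta$ is a component of $G-\Omega$. In both cases the connected set $P\cup(N(P)\setminus\Omega)$ lies in one bundle. If that bundle meets $W$, it is a class. Otherwise the set avoids $W^+$, and (b) applies. □

### 4.3. Exchanges between rings

A *marked ring* is an oriented ring $C_i$ together with a tuple $(x_i^1,\dots,x_i^q)$ of its nodes, where repetitions are allowed and $x_i^q=0$. The successor of a node $x$ on the ring is denoted by $x^+$. Let $T_i$ consist of the nodes $x_i^a$ and their successors, so that $|T_i|\le2q$.

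• *Flowers*

Given $K\subseteq V$, put
$$L_0=\overline K,\qquad S=\partial L_0,\qquad M_i=\overline{K\cup T_i}\setminus L_0 .$$
We call $M_i$ the *petal* of $C_i$. A family of at least $3q$ marked rings is a *flower* over $K$ if $|K|\le12q^3$, every node of $S$ has a neighbor outside $L_0$ and all petals, and any $3q$ members satisfy
$$\rho(T_{i_1}\cup\dots\cup T_{i_{3q}}\mid K)=\sum_{j=1}^{3q}\rho(T_{i_j}\mid K). \tag{4.2}$$

Equality (4.2) remains true when each $T_{i_j}$ is replaced by a subset. Indeed, it says that $\rho(T\mid K\cup J)=\rho(T\mid K)$, where $T=T_{i_j}$ and $J$ is the union of the preceding sets. For $T'\subseteq T$ we have
$$\rho(T\mid K\cup J)=\rho(T'\mid K\cup J)+\rho(T\mid K\cup J\cup T').$$
Neither term decreases when $J$ shrinks, so both stay constant.

**Lemma 4.5.** *For every $r\ge3q$ there is $r'$, depending only on $r$ and $Q$, such that any $r'$ marked rings contain a flower with $r$ members. The petals of a flower are pairwise disjoint.*

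*Proof.* Assume (4.2) and let $i\ne j$. By (4.1), the small set $\overline{K\cup T_i}\cap\overline{K\cup T_j}$ has a boundary of size at most $\rho(K)$. It is thus a hull of $K$, and $M_i\cap M_j=\emptyset$.

To obtain (4.2), start with $K=\emptyset$. Color each tuple $i_1<\dots<i_{3q}$ with the first $j$ such that
$$\rho(T_{i_j}\mid K\cup T_{i_1}\cup\dots\cup T_{i_{j-1}})<\rho(T_{i_j}\mid K),$$
or with $0$ if there is none. Ramsey's theorem gives a long monochromatic subsequence. If its color is $0$, it satisfies (4.2). If its color is $j>0$, add the sets $T_i$ of its first $j-1$ members to $K$, and discard these members and the last $3q$. The value $\rho(T_i\mid K)$ drops for every remaining member. This can happen at most $2q$ times, and fewer than $6q^2$ nodes are added each time. Hence $|K|\le12q^3$, and all ranks involved are at most $c$.

Finally, choose for each node of $S$ a neighbor outside $L_0$. Discard the at most $|S|$ members whose petals contain a chosen neighbor. □

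Since petals are disjoint, every node common to all $T_i$ lies in $L_0$. In particular $0\in L_0$. Moreover, by discarding boundedly many members, we can make the petals avoid any bounded set, even one that depends on $K$.

• *Groups and pieces*

Consider a flower and a partition of the coordinates $\{1,\dots,q\}$ into *groups*, numbered $1,\dots,s$. Let $T_i^g$ consist of the nodes $x_i^a$ with $a$ in group $g$, and their successors. For each $i$ and $g$, choose a hull $L_i^g\supseteq L_0$ of $K\cup T_i^g$. Then
$$L_i^g\subseteq L_0\cup M_i,\qquad S\subseteq\partial L_i^g\subseteq S\cup M_i,\qquad|\partial L_i^g\setminus S|=\rho(T_i^g\mid K). \tag{4.3}$$

Let $a$ belong to group $g$ and suppose that $x=x_i^a\notin L_0$. If $x$ is a hub, the *piece* of $a$ is the single node $x$. Otherwise, we cut $C_i$ at $\partial L_i^g$, and the *piece* of $a$ is the segment containing the edge $xx^+$. This is well defined, since $C_i$ contains $0$ and $x$ and therefore meets $S$. In the second case, $x$ and the inner nodes of the piece form a connected subset of $M_i$, which we call its *core*. The core contains an end of every edge of the piece, and by Lemma 4.4(a) it contains no hub.

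Let $F_i^g$ be the union of the pieces of group $g$ in $C_i$. Put $O=S\cup(L_0\cap W^+)\cup\{0\}$, which is a bounded set.

**Theorem 4.6.** *Suppose that (i) and (ii) hold:*

*(i) for all $i$ and $g\ne g'$, the graphs $F_i^g$ and $F_i^{g'}$ share no edge, and each of their common nodes outside $L_0$ has degree at most one in both;*

*(ii) the components of $G[L_0\setminus O]$ are assigned to groups so that every $x_i^a\in L_0\setminus O$ lies in a component assigned to the group of $a$.*

*If the size of the flower exceeds a bounded threshold, then it has $3q$ members with the following property. For any distinct $i_1,\dots,i_s$ among them, some ring contains all the nodes $x^a_{i_g}$, where $1\le g\le s$ and $a$ is in group $g$.*

*Proof.* Cut $C_i$ at $O$ and consider the segments contained in $L_0$. Label each of them with the group assigned to the component containing its inner nodes, or with $1$ if it is a single edge. Also label each piece that has an edge with its group. By (i), the labeled segments are edge-disjoint. There are at most $|O|+q$ of them.

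The nodes of $O$ and the ends of the labeled segments cut $C_i$ into *stretches*. Each labeled segment is one stretch. The *pattern* of $C_i$ records:

- the sequence of cutting nodes, starting at $0$, with the identity of those in $O$;
- the label, if any, of each stretch;
- the coordinates $a$ with $x_i^a\in O$, and these nodes $x_i^a$.

There are boundedly many patterns, so we can choose $3q$ members with the same pattern.

Take distinct $i_1,\dots,i_s$ among them, and call the nodes in the statement *required*. Let $F$ be the union, over all $g$, of the stretches of $C_{i_g}$ labeled $g$. Stretches of $F$ with different labels are disjoint outside $O$, since they use different petals and different components of $G[L_0\setminus O]$. They share no edge either, as edges inside $O$ have label $1$. Up to subdivision, $F$ is thus obtained from the cycle described by the pattern in two steps. We delete the unlabeled stretches, and we split each cutting node outside $O$ at which two different labels meet. By construction and by (ii), $F$ contains every required node, except possibly nodes of $O$ and hubs outside $L_0$.

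Suppose first that nothing is deleted or split. Then $F$ is a ring containing the required nodes of $O$. A required hub $x^a_{i_g}\notin L_0$ is not an inner node of a piece. In $C_{i_g}$ it is therefore a common end of two pieces with the same label. By (i), this label is $g$. So the hub lies on $F$, and we are done.

Otherwise $F$ is a possibly empty union of disjoint paths. Let $L=\bigcup_gL^g_{i_g}$. By (4.2) and (4.3),
$$|\partial L|\le|S|+\sum_g\rho(T^g_{i_g}\mid K)=\rho\Big(K\cup\bigcup_gT^g_{i_g}\Big).$$
The set $L$ is small, as we see by adding the hulls one at a time. Thus $L$ is tight, $\partial L=\bigcup_g\partial L^g_{i_g}$, and $\rho(L\mid K)\le2q$. Both stretches at a node of $O\setminus S$ are labeled, so all ends of $F$ lie in $\partial L$.

We now treat the required nodes missing from $F$ one by one. We claim that such a node $x$ has a neighbor $x'\notin\overline L$. If $x$ is a hub, this is Lemma 4.4(a). Otherwise $x\in O$, and no stretch at $x$ is labeled. In each of the $3q$ chosen members, the successor of $x$ then lies in $T_i\setminus L_0$. By (4.2), these successors have rank $3q$ over $K$. They cannot all lie in $\overline L$ as long as $\rho(L\mid K)<3q$.

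Add the edge $xx'$ to $F$ and the node $x'$ to $L$. The rank of $L$ rises by one, so the new set is tight with boundary $\partial L\cup\{x'\}$. This step is performed at most $q$ times, so $\rho(L\mid K)<3q$ holds before each step. In the end $F$ contains all required nodes, including $0$, and Lemma 4.3 completes it to a ring. □

## 5. Tame solutions

A *region* is a connected set $D\subseteq V\setminus\{0\}$ with $|N(D)|\le4k$. In this section, $D$ is a region with $N(D)\subseteq B$, and $A$ is the set of clients lying in $D$. The classes induce a partition $A_1,\dots,A_p$ of $A$.

Given $Z\subseteq V$, a feasible set $X$ is *$Z$-tame* if
$$\Lambda(x)\cap\Lambda(y)\subseteq Z\quad\text{for all }x,y\in X\cap A\text{ in different classes.}$$
Let $\mathcal G_Z$ be the family of $Z$-tame sets. We show that tame solutions can be handled by Lemma 3.2, and that they are the only ones we need.

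Both proofs start from a sufficiently long sequence and pass several times to a long subsequence. They use the sunflower lemma [7]: a long sequence of bounded sets has a long subsequence in which any two sets have the same intersection, called the *kernel*.

**Theorem 5.1.** *If $Z$ is bounded, then $\mathcal G_Z$ is $h$-admissible for a bounded $h$.*

*Proof.* The set $\Lambda(x)$ depends only on the class of $x$, which gives the first condition of admissibility.

Consider a long ladder $(X_i,Y_i)$ at $A_{\le j}$. The sets $X_i$ are distinct, so we may assume that they are nonempty, with the same size and demand. We may also assume that the sets $\Lambda((X_i\cup Y_i)\cap A)$ form a sunflower with kernel $Z_0$, and that $\Lambda(X_i)\cap Z_0$ does not depend on $i$. For $i\ne i'$ we then have
$$\Lambda(X_i)\cap\Lambda(Y_{i'}\cap A)\subseteq\Lambda(X_{i'})\cap\Lambda(Y_{i'}\cap A)\subseteq Z,$$
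and $d(X_i\cup Y_{i'})\le Q$. To contradict the definition of a ladder, it is enough to find a ring through $X_i\cup Y_{i'}$ for some $i<i'$.

Take a ring serving $X_i\cup Y_i$. Mark it with the nodes of $X_i$, followed by those of $Y_i$ and by copies of $0$. Pass to a flower whose petals avoid $B\cup Z$. The coordinates of $X_i$ form group $1$, the others form group $2$, and $L_i^g=\overline{K\cup T_i^g}$. We check the hypotheses of Theorem 4.6.

A component of $G[L_0\setminus O]$ avoids $W^+$. It therefore lies in one class, and lies inside $D$ or outside $D$. Assign it to group $1$ if it contains a client of $A_{\le j}$, and to group $2$ otherwise. This gives (ii).

Suppose that (i) fails for $C_i$. Either two pieces of different groups share an edge, or a hub that is a piece of one group is adjacent to the core of a piece of the other. In both cases, some $x\in X_i$ and $y\in Y_i$ are joined by a path in $M_i$ that contains no hub, except possibly one of its ends. This path avoids $B$, so $y$ lies in $D$. Hence $x$ and $y$ are in different classes, and the path contains a node $w\in W^+$. If the path contains a hub, we take it as $w$. Since $M_i$ has at most $k$ nodes of $W$, we get $w\in\Lambda(x)\cap\Lambda(y)\subseteq Z$. But $M_i$ avoids $Z$.

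Thus (i) holds, and Theorem 4.6 with $i_1<i_2$ gives the desired ring. □

**Theorem 5.2.** *There is a bounded $z$ such that every solution has an $A$-variant that is a $\mathcal G_Z$-solution for some $Z$ with $|Z|\le z$.*

*Proof.* Among the $A$-variants of the given solution, choose $(X_1,\dots,X_m)$ minimizing
$$\Phi=\sum_{t=1}^m\ \sum_{\{x,y\}\subseteq X_t\cap A}|\Lambda(x)\cap\Lambda(y)|,$$
where the inner sum runs over pairs of distinct clients. Let $Z$ be the union of the sets $\Lambda(x)\cap\Lambda(y)$ over those pairs in this sum whose clients are in different classes. The variant is a $\mathcal G_Z$-solution. We show that $\Phi$ can be decreased if $Z$ is too large.

Each $X_t$ contributes boundedly many nodes to $Z$. We can therefore find many sets $X_i$, with $X_i\cap A=\{x_i^1,\dots,x_i^\ell\}$, and pairwise distinct nodes
$$w_i\in\Lambda(x_i^1)\cap\Lambda(x_i^2),$$
where $x_i^1$ and $x_i^2$ are in different classes. After passing to a subsequence:

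- the number $\ell$ and the demand of each $x_i^a$ do not depend on $i$;
- all sets $X_i\setminus A$ have the same type in Lemma 3.3, applied with $N(D)$;
- the sets $\Lambda(X_i\cap A)$ form a sunflower with kernel $Z_0$, and each $\Lambda(x_i^a)\cap Z_0$ does not depend on $i$.

Let $Y$ be one of the sets $X_i\setminus A$. Every set $(X_i\cap A)\cup Y$ is feasible. Take a ring serving it, and mark this ring with the nodes of $x_i^1,\dots,x_i^\ell$, those of $Y$ in a fixed order, and copies of $0$. Pass to a flower whose petals avoid $B\cup\Lambda(L_0)$ and in which $w_i\notin Z_0\cup\Lambda(L_0)$. In particular, $x_i^1$ and $x_i^2$ lie outside $L_0$.

We define the groups in each member. For a coordinate whose node $x$ is outside $L_0$, the rank $\rho(\{x,x^+\}\mid K)$ is $1$ or $2$. If it is $1$, we take the hull $\overline{K\cup\{x,x^+\}}$. If it is $2$, we take the hull $L_0\cup\{x,x^+\}$. This choice determines the piece of the coordinate. If the rank is $2$ and $x$ is not a hub, the piece is the edge $xx^+$.

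If the rank is $1$, every edge of the piece has rank $1$ over $K$, and the hull is the largest hull of $K$ together with that edge. Consequently, two pieces that share an edge are equal, and coordinates with equal pieces have equal hulls. We put coordinates with equal pieces in one group, with this common hull. The coordinates with nodes in $L_0$ form one more group, for which we take the largest hull. All components of $G[L_0\setminus O]$ are assigned to this last group. After passing to a subsequence, the partition into groups is the same for all members.

Hypothesis (ii) of Theorem 4.6 is clear. For (i), different pieces share no edge, so a common node of two of them is an inner node of neither. If that node is outside $L_0$, it has degree at most one in both, because the end of a closed piece lies in $S$.

**Claim 5.3.** Coordinates $1$ and $2$ are in different groups.

Suppose not, and let $x\ne y$ be their nodes in some member $C_i$. They have the same piece, so they are not hubs and the rank is $1$. Their hull $L$ has boundary $S\cup\{u\}$ for some $u\in M_i$. Each of $x,y$ is an inner node of the piece or is equal to $u$.

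Let $P$ be the component of $G-\partial L$ containing the inner nodes of the piece. The set $P\cup\{x,y\}$ is connected, lies in $M_i$ and contains no hub. It meets two classes, so it contains a node $w\in W^+$. If $P$ had a neighbor $v\in S\setminus\Omega$, then $w\in\Lambda_k(v)\subseteq\Lambda(L_0)$, which we have excluded. Hence $N(P)\subseteq\Omega\cup\{u\}$. The set $P\cup(N(P)\setminus\Omega)$ contains $x$ and $y$, and it avoids $B$ because it lies in $M_i$. By Lemma 4.4(e), $x$ and $y$ are in the same class, a contradiction. ◇

Let $s$ be the number of groups. Take $s$ of the members given by Theorem 4.6 and index them modulo $s$. For each index $t$, let $X_t^*$ consist of the clients $x^a_{t+g}$, where $a\le\ell$ and $g$ is the group of $a$. The sets $X_t^*$ partition the same clients as the sets $X_t\cap A$, and they have the same size and demand.

By Theorem 4.6, each $X_t^*\cup Y$ is feasible. By Lemma 3.3, so is $X_t^*\cup(X_t\setminus A)$. Substituting these sets for the $X_t$ gives another $A$-variant.

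Two coordinates in the same group contribute the same total to $\Phi$ as before. Two coordinates $a,b$ in different groups now contribute $|\Lambda(x_t^a)\cap\Lambda(x_t^b)\cap Z_0|$ in set $t$, which is at most their former contribution. For coordinates $1$ and $2$ it is strictly less, since $w_t\notin Z_0$. This contradicts the minimality of $\Phi$. □

## 6. Dynamic programming algorithm

We can now prove Theorem 2.1. We compute the decomposition of Theorem 4.1 once. We then compute recursively a table for the set $A$ of clients of a region $D$.

• *Choice of a bag*

Pick $v_0\in D$ and put $B=N(D)\cup\{v_0\}$, so that $|B|\le4k+1$. By the usual centroid argument on the decomposition tree, there is a bag $W$ such that each component of $G-W$ contains at most $|B|/2$ nodes of $B$, hence at most $2k$. Each such component has at most $k$ neighbors, since adjacent bags share at most $k$ nodes.

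• *Small bags*

Suppose that $|W|\le4k$. The components of $G-(W\cup B)$ contained in $D$ have at most $3k$ neighbors, so they are regions. We compute their tables recursively. Every other client of $A$ lies in $W\cup B$ and has a trivial table of its own. Corollary 3.4, applied with $W\cup B$, gives a table for $A$.

• *Large bags*

Suppose that $|W|>4k$, so that Sections 4 and 5 apply. By Lemma 4.4(b), the components of $G-W^+$ contained in $D$ have at most $4k$ neighbors. They are regions, and we compute their tables recursively.

Each set $A_j$ consists of the clients of some of these regions and of single clients lying in $W^+$. The bounded set of Lemma 4.4(d) isolates all these parts. Corollary 3.4 thus gives a table for $A_j$.

For every $Z\subseteq V$ with $|Z|\le z$, we apply Lemma 3.2 to $\mathcal G_Z$, as Theorem 5.1 permits. By Theorem 5.2, the union of the resulting lists is a table for $A$.

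• *Correctness and running time*

The components of $G-0$ are regions. Corollary 3.4, applied with $\{0\}$, combines their tables into a table for $U$. By the definition of a table, a solution exists if and only if one of its entries is a solution, and we test every entry.

The regions called from $D$ are pairwise disjoint subsets of $D\setminus\{v_0\}$, so at most $|V|$ regions are processed. The size bound in Lemma 3.2 does not depend on the input tables. Every table therefore has size $n^{O_Q(1)}$, with an exponent independent of the recursion depth, and every step takes polynomial time. Trying $m=1,\dots,|U|$ solves RNP($Q$). If $\gamma_e\ge m$ for all $e$, the fiber constraints hold automatically, and surplus rings can be copies that serve no client. This proves Theorem 2.1. □

## 7. Concluding remarks

We have shown that, for fixed ring capacity and positive integer demands, the elementary ring topology does not by itself make it hard to find the minimum number of rings. With known assignments and unlimited fibers, this number is computable in polynomial time on every undirected network. For each $Q\ge3$, assignment choices, fiber limits and routing costs each suffice to make the problem NP-hard. By attaching the depot to two nodes $s$ and $t$, the same algorithm serves the clients with a minimum number of elementary $s$–$t$ paths of fixed capacity.

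Our exponent comes from repeated uses of Ramsey's theorem, so the algorithm is not practical. We do not know whether a running time of the form $f(Q)\,n^{O(1)}$ is possible. It would also be interesting to settle the case where a client may be assigned to its own node or to any neighbor, as in the random instances of [10].
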